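# The Copying Threshold of Smooth Generators in Unpaired Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

In their analysis of adversarial image-to-image translation, Pan, Zhang and Ding (2018) trace artifacts to the generator's freedom to choose a pairing, and recommend smoothness as a form of capacity control. We determine how much of this freedom survives a smoothness constraint. A generator *copies* if it sends $m$ source samples to distinct members of an independent set of $n$ target samples. In intrinsic dimension $d\le3$, there is an all-or-nothing transition at $n=m(\log m)^{1+o(1)}$. Below it, no generator with a bounded Lipschitz constant copies. Above it, any prescribed bi-Lipschitz generator, right or wrong, copies after a perturbation of arbitrarily small Lipschitz norm. The lower bound holds in every dimension, and for $d\ge4$ we show that $m(\log m)^{(d+1)/4+o(1)}$ targets suffice.

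## 1. Introduction

Adversarial translation models train a generator so that its outputs on a source collection resemble a target collection (Isola et al., 2017; Zhu et al., 2017). Pan et al. (2018) study these models with both collections lying on $d$-dimensional manifolds. They argue that the Wasserstein loss splits into tasks on paired charts, and that artifacts appear when training selects the wrong pairing. Their generalization condition involves the two sample sizes, the training loss and the Lipschitz constant of the generator.

We study their pairing at its finest resolution, where each sample is its own chart. For sources $X_1,\dots,X_m$ and targets $Y_1,\dots,Y_n$ with $n\ge m$, consider

$$\mathcal L(G)=\min_{p:[m]\to[n]\ \text{injective}}\ \frac1m\sum_{i=1}^m|G(X_i)-Y_{p(i)}|.\tag{1}$$

For $m=n$ this is the empirical Wasserstein loss, and for $n>m$ it is the partial transport version. Two questions arise.

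- *Price of Copying.* How large must the Lipschitz constant be for the loss to vanish?
- *Selection by Smoothness.* When a smooth generator attains zero loss, does this restrict the translation that it implements?

If the pairing is fixed in advance, the closest two sources force a Lipschitz constant of order $m^{2/d}$. Rounding the outputs of a smooth generator to their nearest targets is also expensive. It moves two points at distance about $m^{-2/d}$ by about $n^{-1/d}$, so it works only once $n$ reaches order $m^2$. We show that a nearly linear number of targets is enough.

The closest earlier work is by Benjamini, Braverman, Tzalik and Zakharov (2026). For $d=1$ and $m=n$, they prove that the least distortion of a bijection between the samples is $n^{2/3}$, up to logarithms. Their construction sends very close pairs to close pairs and moves neighbouring pairs together, and ours does too. Our results show that a surplus of targets by a factor $(\log m)^{1+o(1)}$ brings the distortion down to $1+\varepsilon$. This exponent is optimal, and the same holds in dimensions two and three.

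Basu and Sly (2014) and Basu, Sidoravicius and Sly (2018) developed multiscale embeddings of random sets. They work on lattices or allow additive errors, which removes the constraint from close pairs. Lipschitz maps from or onto a regular grid are studied by Grimmett and Holroyd (2012), Dymond, Kaluža and Kopecká (2018) and Dymond (2020). In learning theory, Bubeck and Sellke (2021) bound the Lipschitz cost of interpolating *paired* data. Moriakov et al. (2020) and Shrestha and Fu (2024) study the ambiguity of unpaired translation at the population level.

Our contributions are as follows.

1. A lower bound $c(m\log m/n)^{1/d}$ on the price of copying, in every dimension (Theorem 3.1).
2. A decomposition of the source sample into clusters whose neighbourhoods can all be collapsed while preserving large distances up to a constant (Section 4).
3. A copying generator arbitrarily close, in Lipschitz norm, to any prescribed bi-Lipschitz generator (Theorem 5.1).
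4. The copying threshold for $d\le3$, and the optimal Lipschitz constant above it, up to powers of $\log\log m$ (Theorem 5.2).

## 2. Preliminaries

### 2.1 Samples on a Pair of Charts

We work in the coordinates of one source chart and one target chart. Thus $d$ is the intrinsic dimension, and it is fixed. Bi-Lipschitz charts change Lipschitz constants only by constant factors.

**Assumption 2.1.** The samples $\mathcal X=\{X_i\}_{i\le m}$ and $\mathcal Y=\{Y_j\}_{j\le n}$ are independent. Each is i.i.d. from a density on $[0,1]^d$ with values in $[1/\kappa,\kappa]$.

**Definition 2.1.** A generator $G:[0,1]^d\to[0,1]^d$ *copies* if $\mathcal L(G)=0$, that is, if it maps $\mathcal X$ injectively into $\mathcal Y$.

### 2.2 Conventions and Standard Tools

"With high probability" (whp) means with probability tending to one as $m\to\infty$, and $m$ is always large. Balls are closed. A *cell of side $r$* is a cell of the grid $r\mathbb Z^d$.

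Besides Brouwer's fixed point theorem, we use three standard facts.

- *Poissonization.* A sample of size $n$ as above can be coupled so that whp it contains a Poisson process on the cube of any given intensity at most $n/(2\kappa)$. To see this, keep a Poisson$(n/2)$ number of points and thin them.
- *Harris inequality.* Increasing events of a Poisson process are positively correlated (Last and Penrose, 2017, Theorem 20.4).
- *McShane extension.* A real Lipschitz function on a subset of a pseudometric space extends to the whole space with the same constant (McShane, 1934).

## 3. Price of Copying

### 3.1 Short Trees in the Source Sample

A typical nearest-neighbour edge has $|e|^d\asymp1/m$. The sample nevertheless contains a large tree whose edges gain a factor $\log m$ in geometric mean.

**Lemma 3.1.** *There are $c,C>0$, depending on $d,\kappa$, such that whp some set of $k\ge c\sqrt m$ points of $\mathcal X$ has a spanning tree with*
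$$\prod_e|e|^d\le\Big(\frac{C}{m\log m}\Big)^{k-1}.$$

*Proof.* See Appendix A.1. ∎

**Theorem 3.1 (Price of Copying).** *Suppose $\log n=o(\sqrt m)$. There is $c=c(d,\kappa)>0$ such that whp every injection $\mathcal X\to\mathcal Y$ has Lipschitz constant at least*
$$c\Big(\frac{m\log m}{n}\Big)^{1/d}.$$

*Proof.* Condition on $\mathcal X$ and take the tree of Lemma 3.1. There are at most $n^k$ injective assignments of target indices to its vertices. Integrating out one leaf at a time shows that a given assignment is $L$-Lipschitz with probability at most $\prod_e CL^d|e|^d$. The union bound is therefore $n\,(C'nL^d/(m\log m))^{k-1}$. For small $c$, this is at most $n2^{1-k}\to0$. ∎

**Corollary 3.1.** *(a) If $m=n$, then whp every bijection $\pi:\mathcal X\to\mathcal Y$ has $\operatorname{Lip}(\pi)\operatorname{Lip}(\pi^{-1})\ge c(\log n)^{2/d}$.*

*(b) Almost surely there is no Lipschitz injection between two independent homogeneous Poisson processes in $\mathbb R^d$, whatever their intensities.*

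*Proof.* For (a), apply the theorem in both directions. For (b), fix an integer $L$. For all large $r$, an $L$-Lipschitz injection sends the points of $[-r,r]^d$ into $[-2L\sqrt d\,r,2L\sqrt d\,r]^d$. Given their sizes, the two point sets are uniform samples, and the ratio of their sizes is bounded whp. By the theorem, such an injection has probability tending to zero with $r$. Fatou's lemma finishes the proof. ∎

### 3.2 Discussions & Interpretations

The obstruction consists of close pairs, close pairs of close pairs, and so on. Each merger can occur at about $\log m$ scales. The source therefore contains patterns that are individually very unlikely, and the target must reproduce those particular patterns.

The best pattern obeys the recursion $Z\mapsto(Z+Z'-1)_+$ of Collet et al. (1984) and Derrida and Retaux (2014). The time scale that we need corresponds to the free-energy exponent studied by Hu and Shi (2018). We prove the required estimate directly.

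## 4. Localization of the Source Sample

In this section and in Proposition 5.1, we rescale space. The set $\mathcal X$ consists of $m$ i.i.d. points with density at most $1/m$, supported in a cube of volume $O(m)$. The set $\mathcal Y$ is an independent Poisson process of intensity $\lambda$ on $\mathbb R^d$. Put

$$\ell=\lceil\log m\rceil,\qquad M=(\log\ell)^2,\qquad A=M^3\ell^{1/d},$$
$$\gamma=\max\Big\{1,\frac{d+1}4\Big\},\qquad\lambda=\ell^\gamma M^{C_0},$$

where $C_0=C_0(d)$ is large. Let $P$ be the least power of two that is at least $\ell^{10}$. Fix $0<\delta\le1/(22\sqrt d)$.

Constants $c,C$ may depend on $d$, $\delta$ and the volume bound. The exponents hidden in $M^{O(1)}$ and $\ell^{O(1)}$ depend only on $d$, and not on $C_0$. Whp all distances in $\mathcal X$ exceed $m^{-2}$, and the deterministic statements below assume this.

### 4.1 Clusters and Their Search Volumes

The quantity $v(S)$ defined next measures the volume that must be searched to find a copy of $S$ in $\mathcal Y$. Write $h(S)=v(S)^{1/d}$.

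**Definition 4.1 (Clusters).** Start from the singletons, with $v(\{x\})=1/\lambda$ and root $o(\{x\})=x$. Go through the powers of two $s\ge m^{-2}$ in increasing order. At stage $s$, a current cluster is *active* if $s\le Ah$. Link any two active clusters at distance at most $s$.

Replace each component $S_1,\dots,S_q$ with $q\ge2$ by its union $S$. Number these *children* so that $S_1$ has the largest $v$, and set $s(S)=s$, $q(S)=q$, $o(S)=o(S_1)$ and

$$N(S)=\sum_{U\preceq S}(q(U)-1)\min\Big\{1,\frac{A\,s(U)}{s}\Big\},\qquad\beta(S)=\big(M^qN(S)\big)^{2d},$$
$$v(S)=\beta(S)\,v(S_1)\prod_{i\ge2}\max\Big\{1,\frac{v(S_i)}{s^d}\Big\}.\tag{2}$$

Here $U\preceq S$ ranges over $S$ and its non-singleton descendants. A cluster that is never merged is *final*.

For a final cluster, define $z(S)$ and $R(S)$ by rounding up to powers of two the respective numbers
$$\max\{Mh(S),\,N(S)s(S)\}\qquad\text{and}\qquad M\ell^{1/d}h(S).$$
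For a singleton, read $Ns=0$. The *small zone* of $S$ is $B(o(S),4z(S))$, and its *large zone* is $B(o(S),4R(S))$.

**Lemma 4.1.** *The children of a cluster formed at stage $s$ are more than $s/2$ apart. Distinct final clusters satisfy*
$$\operatorname{diam}S\le z(S)\le R(S)\le2\ell z(S),\qquad\operatorname{dist}(S,T)\ge M\min\{R(S),R(T)\}.\tag{3}$$

Put $\sigma(S)=\min\{s(S),h(S_1)\}$, with $\sigma=0$ for singletons. Let $\mathcal O(S)$ be the set of offsets $a\in\mathbb R^d$ for which there is a $\delta$-Lipschitz map $\xi:S\to\mathbb R^d$ such that
$$x+\xi(x)\in\mathcal Y\quad\text{and}\quad|\xi(x)-a|\le\delta\sigma(S)/4\qquad(x\in S).$$

**Lemma 4.2 (Supply of Copies).** *Given $\mathcal X$, for every cluster $S$ and every axis-parallel cube $Q$ of side $r\ge h(S)$,*
$$\mathbb P(\mathcal O(S)\cap Q=\varnothing)\le\exp(-r^d/v(S)).$$

**Lemma 4.3 (Sparsity).** *Whp every final cluster has at most $\ell$ points and $R(S)^d\le m\ell^{-1/3}$.*

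*Moreover, let $z\ge P$ be a power of two, and fix $j$ distinct cells of side $z$. The probability that each contains the root of a final cluster with at most $\ell$ points and $z(S)=z$ is at most $\alpha^j$, where $\alpha=M^{-2d}\ell^{-(d+1)/2}$.*

*Proofs.* See Appendices A.2 and A.3. ∎

### 4.2 Collapsing the Zones

Clusters must be moved at about $\ell$ scales, and the gradients of these moves could add up. We prevent this by making each move constant on the zones of later moves. The tool is a path metric that ignores travel inside prescribed sets, a device familiar in Lipschitz analysis (see Bate, 2020).

Let $\mathcal Z$ be a finite family of balls. A *route* is a polygonal path in which any segment contained in one ball of $\mathcal Z$ may be declared free. Its *cost* is the total length of the other segments. Let $\rho_{\mathcal Z}(x,y)$ be the infimal cost of a route from $x$ to $y$.

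By shortcutting, we may assume that a route uses each ball at most once. A real function is $\Lambda$-Lipschitz for $\rho_{\mathcal Z}$ exactly when it is $\Lambda$-Lipschitz in the usual sense and constant on each ball.

**Lemma 4.4 (Collapsing).** *Whp the following statements hold.*

*(a) Let $t>0$. Suppose $\mathcal Z$ consists of small zones of clusters with $R\le t$ and large zones of clusters with $t/P^5\le R\le t$. Then $\rho_{\mathcal Z}(x,y)\ge|x-y|/2-40t$ for all $x,y$.*

*(b) Let $S$ be final. Suppose $\mathcal Z$ consists of zones of clusters $T\ne S$ with $R(T)\le R(S)$, and includes a large zone only if $\operatorname{dist}(o(T),S)\le P^3R(T)$. Then $\rho_{\mathcal Z}(x,y)\ge|x-y|/4$ for all $x\in S$ and $y\in\mathbb R^d$.*

*Proof.* See Appendix A.4. ∎

This lemma is the source of the exponent $\gamma$. At each large scale, the small zones occupy a fraction of about $\lambda^{-2}$ of space. Controlling nearly straight paths over $\ell$ scales requires this fraction to be below $\ell^{-(d+1)/2}$.

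## 5. Copying near Every Generator

### 5.1 Construction of the Perturbation

**Proposition 5.1.** *In the setting of Section 4, whp there is $u:\mathbb R^d\to\mathbb R^d$ with*
$$\operatorname{Lip}(u)\le11\sqrt d\,\delta,\qquad\|u\|_\infty=o(m^{1/d}),\qquad x+u(x)\in\mathcal Y\quad(x\in\mathcal X).$$

*Sketch of Proof.* We place the clusters in decreasing order of $R$. The large zone of a cluster always allows a copy to be reached, but we cannot afford to collapse all large zones. The small zones can all be collapsed, but they occasionally fail. We locate these failures in advance and flatten $u$ around them. Flattening changes which clusters encounter a failure, and Brouwer's theorem resolves this circularity. The full proof is in Appendix A.5. ∎

### 5.2 Conditions for Copying

We now return to Assumption 2.1.

**Theorem 5.1 (Copying near Every Generator).** *There is $C_1=C_1(d)$ with the following property. Fix a bi-Lipschitz embedding $G_0:[0,1]^d\to[0,1]^d$ and $\varepsilon>0$. If*
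$$n\ge m(\log m)^{\gamma}(\log\log m)^{C_1},\qquad\gamma=\max\{1,(d+1)/4\},\tag{4}$$
*then whp there is a copying generator $G$ with $\|G-G_0\|_\infty\le\varepsilon$ and $\operatorname{Lip}(G-G_0)\le\varepsilon$.*

*Proof.* Shrink $G_0$ slightly towards the centre of the cube. This gives a map $G_1$, within $\varepsilon/2$ of $G_0$ in both senses, whose image has positive distance from the boundary. Since $G_1^{-1}$ is Lipschitz, $G_1(X_i)$ has density at most some constant $\kappa'$.

Dilate space by $b=(\kappa'm)^{1/d}$. If $C_1>2C_0$, the dilated targets contain whp a Poisson process of intensity $\lambda$ on the dilated cube. Extend it independently to $\mathbb R^d$. Apply Proposition 5.1 with small $\delta$, and set $G=G_1+b^{-1}u(bG_1)$.

The added displacement is $o(1)$, so $G$ takes values in the cube and uses only genuine targets. It is injective because $\operatorname{Lip}(u)\le1/2$. ∎

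**Theorem 5.2 (Copying Threshold).** *Let $d\le3$.*

*(a) If $n=o(m\log m)$, then for each fixed $L$, whp no $L$-Lipschitz generator copies.*

*(b) If $n\ge m\log m\,(\log\log m)^{C_1}$, then for each fixed $G_0$ and $\varepsilon$, the conclusion of Theorem 5.1 holds.*

*(c) In the range of (b), with $\log n=o(\sqrt m)$, the least Lipschitz constant $L^*$ of a copying generator satisfies whp*
$$c\Big(\frac{m\log m}{n}\Big)^{1/d}\le L^*\le\Big(\frac{m\log m\,(\log\log m)^{C_1}}{n}\Big)^{1/d}.$$

*Proof.* Theorems 3.1 and 5.1 give everything except the last upper bound. For that bound, repeat the preceding proof with $G_1$ the central homothety of ratio $L=(2\kappa^2m\lambda/n)^{1/d}=o(1)$, and with $b=(\kappa m)^{1/d}/L$. The rescaled samples are again in the setting of Section 4, and the resulting generator is $2L$-Lipschitz. ∎

**Discussions & Guidance for Practitioners.** For $d\le3$, the question of Selection by Smoothness has a negative answer outside a window of relative width $(\log\log m)^{O(1)}$. Either no smooth generator fits exactly, or an exact fit is available next to any prescribed bi-Lipschitz translation. In every dimension, Theorem 5.1 has two consequences once (4) holds.

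- A Lipschitz bound does not prevent every training output from being an exact copy of a different target image. An additional bound on the inverse, as suggested by cycle consistency, does not prevent it either.
- An exact smooth fit does not certify the pairing. The map $G_0$ may be the true translation composed with any bi-Lipschitz symmetry of the source distribution.

These are asymptotic existence statements. They do not say which generator a particular optimizer finds.

## 6. Conclusion and Further Directions

For $d\le3$, we have located the sample size at which smooth generators can copy unpaired data, up to powers of $\log\log m$. For $d\ge4$, the exponent of $\log m$ is only shown to lie between $1$ and $(d+1)/4$. Our construction treats the output coordinates separately, and coupling them may close this gap. For $m=n$ we prove only the lower bound $(\log n)^{1/d}$. A matching construction would also have to use every target.

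## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 3.1

Pass to a Poisson subsample of intensity $2^J\in(m/(4\kappa),m/(2\kappa)]$. Bisect the cube repeatedly, cycling through the coordinates. A box has *height* $i\in\mathbb Z$ if its volume is $2^{i-J}$. Its diameter is then at most $C2^{(i-J)/d}$. Let $g$ be the largest integer with $30\cdot2^g\le J/2$.

A nonempty finite set $S$ has $|S|-1$ *branching boxes*, namely the boxes both of whose halves meet $S$. For such a box $V$, let $j_V$ be the height of its halves. Joining one point of $S$ from each half of each branching box gives a spanning tree with $|e_V|^d\le C2^{j_V-J}$.

For a nonempty set $S$ of sample points in a box $Q$ of height $i$, define
$$\operatorname{sc}(S,Q)=-(i+g)-\sum_V(j_V+g).$$
Let $Z(Q)$ be the maximum of $0$ and all these scores. Viewing a set in the parent box lowers its score by one. The union of two sets from opposite halves has the sum of their scores minus one. Hence
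$$Z(Q)\ge(Z(Q')+Z(Q'')-1)_+,$$
where the variables for the halves $Q',Q''$ are i.i.d.

**A subsolution.** For an integer $b\ge800$, let $\nu_b$ give mass $2^{-k}f_b(k)$ to each $k\in\{1,\dots,b\}$, where
$$f_b(k)=32(b+4k)/b^3,$$
and give its remaining mass to $0$. Then $32/b^2\le f_b\le160/b^2$ and $\nu_b(0)\ge1-160/b^2$. For $b>800$, independent $Z,Z'\sim\nu_b$, and $1\le k\le b-1$,

$$\begin{aligned}2^k\,\mathbb P(Z+Z'-1=k)&=\nu_b(0)f_b(k+1)+\tfrac12\sum_{i=1}^kf_b(i)f_b(k+1-i)\\&\ge\frac{32}{b^2}+\frac{128(k+1)}{b^3}-\frac{160^2}{b^4}+\frac{512k}{b^4}\\&\ge\frac{32}{b^2}\Big(1+\frac3b\Big)+\frac{128k}{b^3}\Big(1+\frac4b\Big)\ \ge\ f_{b-1}(k).\end{aligned}$$

So stochastic domination of $\nu_b$ at one height implies domination of $\nu_{b-1}$ at the next.

A box of height $0$ has exactly two points with probability $1/(2e)$. Given this, their branching box has $j_V=-r$ with probability $2^{-r}$, and their score is $r-2g$. Since $160/900<1/(2e)$, the law of $Z$ at height $0$ dominates $\nu_b$ for $b=30\cdot2^g$. At height $i_*=30\cdot2^g-800$, it follows that $\mathbb P(Z\ge1)\ge p_*:=16/800^2$.

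**Joining the boxes.** There are $N_0\ge2^{J/2}$ independent boxes of height $i_*$. Whp a number $N\ge p_*N_0/2$ of them contain a set of positive score. Let $S$ be the union of one such set from each, so that $k=|S|\ge N\ge c\sqrt m$.

Exactly $N-1$ branching boxes of $S$ lie above height $i_*$, and at most $N_02^{-r-1}$ of them have $j_V=i_*+r$. Therefore
$$\sum_V(j_V+g)\le-N(i_*+g)+(N-1)(i_*+g)+N_0\sum_{r\ge0}r2^{-r-1}\le\frac{2k}{p_*}.$$
This gives $\prod_V|e_V|^d\le(C2^{-J-g})^{k-1}$. Finally, $2^{J+g}\ge cm\log m$. ∎

### A.2 Proofs of Lemmas 4.1 and 4.2

A cluster $S$ has a spanning tree with $q(U)-1$ edges of length at most $s(U)$ for each $U\preceq S$. Delete the edges with $s(U)>r$. A connected set of length $L$ meets at most $C(1+L/r)$ cells of side $r$. Hence the number of cells of side $r$ that meet $S$ is at most
$$C\Big(1+\sum_{U\preceq S}(q(U)-1)\min\{1,s(U)/r\}\Big).\tag{5}$$

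**Lemma 4.1.** An inactive cluster stays inactive. So if a point lies in an active cluster at one stage, it did so at all earlier stages. Two children merged at stage $s$ were therefore not linked at stage $s/2$, which proves the first claim. At the first stage, use the minimum distance $m^{-2}$ instead.

For final $S\ne T$, take the largest power of two $s\le A\min\{h(S),h(T)\}$. All their points lie in active clusters at stage $s$. Thus $\operatorname{dist}(S,T)>s\ge M^2\min\{R(S),R(T)\}/4$.

Finally, (2) gives $h(S)\ge M^4N(S)h(S_1)$, so
$$\operatorname{diam}S\le N(S)s(S)\le N(S)Ah(S_1)\le\ell^{1/d}h(S)/M.$$
The remaining inequalities in (3) follow. ∎

**Lemma 4.2.** The claim is exact for singletons. Let $S$ have children $S_1,\dots,S_q$, and write $s=s(S)$ and $\sigma=\sigma(S)$. Since $s(S_i)\le s/2$ and $\sigma(S_i)\le h(S_i)/2$ for non-singleton children, we have $\sigma(S_i)\le\sigma/2$.

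Suppose that every $\mathcal O(S_i)$ meets $B(a,\delta\sigma/8)$. The corresponding maps $\xi$ all take values in $B(a,\delta\sigma/4)$. The children are more than $\sigma/2$ apart, so the union of these maps is $\delta$-Lipschitz. Thus $a\in\mathcal O(S)$.

Cover a cube of side $h(S_i)$ by balls of radius $\delta\sigma/8$. Induction and stationarity show that $\mathcal O(S_i)$ meets any given such ball with probability at least $c\min\{1,\sigma^d/v(S_i)\}$. By the Harris inequality and (2),
$$\mathbb P(a\in\mathcal O(S))\ge c^q\frac{\sigma^d}{v(S_1)}\prod_{i\ge2}\min\Big\{1,\frac{s^d}{v(S_i)}\Big\}=\frac{c^q\beta(S)\sigma^d}{v(S)}.$$

This event depends only on $\mathcal Y$ within distance $\sigma/4$ of $S+a$. Since $\sigma\ge s/A$, (5) shows that $S$ meets at most $CN(S)$ cells of side $\sigma$. As $a$ runs through a grid of spacing $\sigma$ in $Q$, each of these neighbourhoods meets at most $CN(S)^2$ others. We can therefore select $c(r/\sigma)^d/N(S)^2$ independent trials. The claim follows because $c^{q+1}\beta(S)\ge N(S)^2$. ∎

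### A.3 Proof of Lemma 4.3

**Step 1: types.** A *type* $\tau$ is a plane rooted tree whose internal nodes have at least two children and carry dyadic scales in $[m^{-2},m^2]$. The scales increase strictly towards the root. With $v$ computed by (2), we require that the first child has the largest $v$ and that every child is active at its parent's scale. Children other than the first are *light*.

Every cluster has a type. Let $k=k(\tau)$ be the number of leaves, and put
$$W(\tau)=\prod_Us(U)^{d(q(U)-1)}.$$
There are at most $C^k$ tree shapes with $k$ leaves.

The ancestors of a node have distinct dyadic scales, so $\sum_UN(U)\le k(\log_2A+3)\le kM$. The arithmetic-geometric mean inequality gives $\prod_UN(U)\le(2M)^k$. Since $\sum_Uq(U)\le2k$,
$$\prod_U\beta(U)\le M^{8dk}.\tag{6}$$

**Step 2: counting realizations.** Fix a type. The cells of side $s(U)$ that meet $U$ form a connected set, where touching cells are adjacent. By (5), their number is at most a quantity $n_U$ determined by the type, with $\sum_Un_U\le Ck$.

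Given $o(U)$, there are at most $C^{n_U}$ such connected sets. Order the light children lexicographically by the cells containing their roots. There are then at most $2^{n_U+q(U)}$ possible lists of these cells, and each root ranges over volume $s(U)^d$.

Integrating from the top of the tree downwards, the admissible $k$-tuples rooted in a region $Q$ have Lebesgue measure at most
$$|Q|\,C^kW(\tau).\tag{7}$$
The density is at most $1/m$, so (7) bounds the expected number of such tuples of distinct sample points. For several disjoint tuples, the bounds multiply.

**Step 3: summing over scales.** For a node $U$ of scale $s$ with children $U_i$, put
$$\omega(U)=\prod_{i\ge2}\max\{1,s^d/v(U_i)\},\qquad\theta(U)=\prod_{i\ge2}\max\{1,v(U_i)/s^d\}.$$
Induction on (2) gives
$$W(\tau)v(\tau)=\lambda^{-k}\prod_U\beta(U)\omega(U).\tag{8}$$

By activity, each factor of $\omega(U)$ is at most $A^d$. The number of scales is $O(\ell)\le A^d$. For fixed light children, the sum of $\omega(U)$ over admissible $s$ is therefore at most $(3A^d)^{q(U)-1}$. By induction, for a fixed shape,
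$$\sum_{\text{scales}}\prod_U\omega(U)\le(3A^d)^{k-1}.\tag{9}$$

We claim that restricting to $v(\tau)\in[x,2x)$, where $x\ge1$, improves (9) to $M^{O(k)}(3A^d)^{k-2}$. Call the path through first children the *spine*. Then $v(\tau)=\lambda^{-1}\prod_{\text{spine}}\beta\theta$. There are two cases.

- If $\theta=1$ along the whole spine, then $1\le M^{8dk}/\lambda$ by (6). Multiply (9) by this quantity and use $\lambda\ge3A^d$.
- Otherwise, choose a spine node $U$ with $\theta(U)>1$, in at most $k$ ways, and fix all other scales. By (6), $\theta(U)$ lies in an interval whose endpoints have ratio $2M^{8dk}$. Halving $s(U)$ at least doubles $\theta(U)$, so only $O(k\log M)$ scales are possible. Each has $\omega(U)\le A^{d(q(U)-2)}$, because one of its factors equals one. Now sum over the other spine scales, and then over the light subtrees, as in (9).

This proves the claim. Combine it with (6) and (8), and sum over shapes and dyadic ranges of $v$. For large $C_0$, the series $\sum_{k\ge2}M^{O(k)}(\ell/\lambda)^{k-2}$ is $M^{O(1)}$. Hence
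$$\sum_{\tau:\,v(\tau)\ge x}M^{k}W(\tau)\le M^{O(1)}\lambda^{-2}x^{-1}\qquad(x\ge1).\tag{10}$$
Using (9) and $v\ge1/\lambda$ instead gives
$$\sum_\tau M^kW(\tau)\le M^{O(1)}.\tag{11}$$
If the top scale is $s\ge A$, every child has $v\ge(s/A)^d\ge1$. Applying (10) to each child gives
$$\sum_{\tau:\,s(\tau)=s}M^kW(\tau)\le s^{-d}\sum_{q\ge2}\big(M^{O(1)}A^d\lambda^{-2}\big)^q\le M^{O(1)}\lambda^{-2}s^{-d}.\tag{12}$$

**Step 4: conclusion.** By (7) and (11), the expected number of clusters with more than $\ell$ points is at most $mM^{O(1)}(C/M)^\ell\to0$. By (7) and (10), the expected number with $v\ge m\ell^{-3/2}$ also tends to zero. This proves the first assertion.

If $z(S)=z\ge P$ and $k\le\ell$, then either $h\ge z/(2M)$ or $ks\ge z/2$. In the second case $s\ge A$. By (10) and (12), the sum of $C^kW(\tau)$ over these types is at most
$$M^{O(1)}\lambda^{-2}\Big(z^{-d}+\sum_{s\in2^{\mathbb Z}}2^{-z/(2s)}s^{-d}\Big)\le M^{O(1)}\lambda^{-2}z^{-d}\le\alpha z^{-d}.$$
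The last step uses $2\gamma\ge(d+1)/2$ and large $C_0$. Final clusters are disjoint, so Step 2 gives the bound $\alpha^j$. ∎

### A.4 Proof of Lemma 4.4

Work on the event of Lemma 4.3.

**One scale.** We first show that whp the following holds for every dyadic $z\in[P,m]$. If $\Gamma$ is a polygonal path from $x$ to $y$ whose $j$ intermediate vertices are roots of distinct final clusters with $z(S)=z$, then
$$Mzj\le(1+1/\ell)|\Gamma|-|x-y|+Pz.\tag{13}$$
The argument is a weighted path count, in the style of Cox et al. (1993).

Let $\eta=1/(2\ell)$. Choose a unit vector $e$ from a fixed net of size $\ell^{O(1)}$ so that $(y-x)\cdot e\ge(1-\eta)|x-y|$. Put $\psi(\Delta)=(1+\eta)|\Delta|-\Delta\cdot e\ge0$. The right side of (13) is at least $Pz$ plus the sum of $\psi$ over the steps of $\Gamma$.

By (3), the roots occupy distinct cells of side $z$, with indices $b_1,\dots,b_j\in\mathbb Z^d$. Drop the first and last steps, and round the others to the grid at a cost $Cz$ each. A violation of (13) then implies
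$$\exp\Big(2j-\frac1M\sum_{i<j}\psi(b_{i+1}-b_i)\Big)\ge e^{P/M}.\tag{14}$$
Polar coordinates give
$$\sum_{b\in\mathbb Z^d}e^{-\psi(b)/M}\le CM^d\int_{\mathbb S^{d-1}}(1+\eta-\vartheta\cdot e)^{-d}\,d\vartheta\le CM^d\ell^{(d+1)/2}.$$
By Lemma 4.3, the left side of (14), summed over all occupied sequences of cells, has expectation at most $Cm\sum_{j\ge1}(CM^{-d})^j\le Cm$. Markov's inequality and a union bound over $z$ and $e$ prove (13).

**Part (a).** Take a route that uses balls of radii $4\zeta_1,4\zeta_2,\dots$, each once. Let $\Gamma$ be the polygon from $x$ to $y$ through their centres. The cost of the route is at least $|\Gamma|-8\sum\zeta_i$.

By (3), the zones of one kind and one radius $4\zeta$ contribute at most $\zeta+|\Gamma|/M$ to $\sum\zeta_i$. Use this bound for the large zones, and for the small zones with $z>t/P$ or $z<P$. Since $z\ge\lambda^{-1/d}$, these form $O(\log\ell)$ classes. Their total contribution is at most $4t+o(|\Gamma|)$.

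Split the remaining dyadic values $z\le m$ into $\log_2P$ geometric progressions of ratio $P$. Consider one progression $z_1>z_2>\cdots$. It has at most $\ell$ terms, and $Pz_1\le t$.

Let $j_i$ count the visited small zones with $z=z_i$. Let $\Gamma_i$ retain only the centres for $z_1,\dots,z_i$, so that $\Gamma_0$ is the segment from $x$ to $y$. Apply (13) between each two consecutive vertices of $\Gamma_{i-1}$:
$$Mz_ij_i\le|\Gamma_i|-|\Gamma_{i-1}|+\frac{|\Gamma|}\ell+Pz_i\Big(1+\sum_{r<i}j_r\Big).$$
Summing over $i$ gives $(M-2)\sum_iz_ij_i\le2|\Gamma|+2t$. All the progressions together thus contribute $o(|\Gamma|+t)$. The cost is therefore at least $|\Gamma|/2-40t$.

**Part (b).** Put $r=|x-y|$, and stop the route when it first reaches distance $r$ from $x$. By (3), any zone that it meets has $MR(T)\le r+4R(T)$. Hence $R(T)\le t:=2r/M$.

Each large zone in $\mathcal Z$ with $R(T)<t/P^5$ lies in one of the at most $\ell$ balls $B(x',r/P)$, $x'\in S$. Replace those zones by these balls. The new balls save a total cost of at most $2\ell r/P$. By (a), the cost is at least $r/2-80r/M-2\ell r/P\ge r/4$. ∎

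### A.5 Proof of Proposition 5.1

Fix $\mathcal X$ in the events of Lemmas 4.3 and 4.4. From now on, all clusters are final.

**Step 1: two properties of the target.** Call an offset $a$ *bad* for $T$ if $\mathcal O(T)$ misses $B(a,\delta z(T)/2)$. Whp the following hold for all offsets of norm at most $m^3$.

**(Y1)** Every $\mathcal O(T)$ meets every ball $B(a,\delta R(T)/2)$.

**(Y2)** For every integer power $t$ of $P$, there are no $\ell$ pairs $(T_i,a_i)$ such that:

- $a_i$ is bad for $T_i$, and $t/P^2<R(T_i)\le t/P$;
- $|o(T_i)-o(T_1)|\le Pt$ and $|a_i-a_1|\le Pt$;
- the points $o(T_i)+a_i$ are pairwise more than $10t/P$ apart.

For (Y1), apply Lemma 4.2 to cells of side $\delta R(T)/(2\sqrt d)$. There are $m^{O(1)}$ choices of cluster and cell. Each fails with probability at most $e^{-cM\ell}$.

For (Y2), if $a_i$ is bad, then $\mathcal O(T_i)$ misses the cell of side $\delta z(T_i)/(2\sqrt d)$ containing $a_i$. This event has probability at most $e^{-cM}$. It depends only on $\mathcal Y$ within distance $2t/P$ of $o(T_i)+a_i$, so the $\ell$ events are independent. There are $m^{O(1)}$ choices for the first cluster and cell. By (3), there are $\ell^{O(1)}$ choices for each later pair. The union bound is $m^{O(1)}(\ell^{O(1)}e^{-cM})^\ell\to0$.

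The rest of the proof is deterministic.

**Step 2: invariants.** Each cluster is either *pinned* or *pending*. Let $\Pi$ be the union of the pinned clusters. A pending cluster is *safe* if $u$ is constant on its large zone. We maintain four properties.

**(I1)** Each coordinate of $u$ is $\Lambda$-Lipschitz, where $4\delta\le\Lambda\le11\delta$.

**(I2)** $x+u(x)\in\mathcal Y$ for all $x\in\Pi$.

**(I3)** $u$ is constant on the small zone of each pending cluster.

**(I4)** If $S$ is pinned, $T$ is pending and $\operatorname{dist}(o(T),S)\le\min\{z(S),P^2R(T)\}$, then $T$ is safe.

By (I1), $\operatorname{Lip}(u)\le1/2$. Thus $\mathrm{id}+u$ is a homeomorphism of $\mathbb R^d$ with a $2$-Lipschitz inverse.

Say that a pending cluster $T$ has *margin* $r$ if it is safe, or if no offset within distance $r$ of $u(o(T))$ is bad for it.

Rounds are indexed by decreasing powers $t$ of $P$. At the start of round $t$, exactly the clusters with $R>t$ are pinned, and those with $t/P<R\le t$ have margin $10t$. Begin with $u=0$, $\Lambda=4\delta$, and the least $t\ge\max R$.

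Each round consists of one flattening (Step 3), followed by the pinning of all clusters with $t/P<R\le t$ (Step 4). There are at most $\ell$ rounds.

**Step 3: flattening.** Put
$$w=10t/P,\qquad D=t/\ell^2,\qquad E=10w\ell\le t/\ell^8.$$
Our aim is to give margin $w$ to the family $\mathcal B=\{T:t/P^2<R(T)\le t/P\}$. Consider
$$H=\{o(T)+a:\ T\in\mathcal B,\ a\text{ bad for }T,\ |a-u(o(T))|\le t\}.$$
Choose a maximal family of points $y_i=o(T_i)+a_i$ of $H$ that are pairwise more than $w$ apart. This family is finite. Let $p=(p_i)$ range over the product of the balls $B((\mathrm{id}+u)^{-1}y_i,t)$.

For every such $p$, we have $|p_i-o(T_i)|\le3t$. By (I1) and (Y2), any ball of radius $200t$ contains fewer than $\ell$ of the $p_i$.

Let $\mathcal Z$ consist of the small zones of all pending clusters and the large zones of the safe clusters with $R>t/P^3$. Write $\rho=\rho_{\mathcal Z}$. Each coordinate of $u$ is $\Lambda$-Lipschitz for $\rho$. Define $\rho_p$ by adding to $\mathcal Z$ the *new balls*
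$$B\big(p_i,\ 5w\,\chi(\operatorname{dist}(p_i,\Pi)/D)\big).$$
Here $\chi$ is $0$ on $[0,1]$, is $1$ on $[2,\infty]$, and is linear in between. We claim that
$$\rho(x,y)\le(1+1/\ell)\rho_p(x,y)+E,\tag{15}$$
and that $E$ can be omitted when $\operatorname{dist}(x,\Pi)\le D/16$.

To prove this, take a route for $\rho_p$ of cost $K$ that uses each ball at most once. Among any $\ell$ consecutive new balls on it, two centres are more than $200t$ apart. Their $\rho$-distance is at least $60t$ by Lemma 4.4(a). That portion of the route therefore costs at least $60t-E\ge t$. So the route uses at most $\ell(1+K/t)$ new balls, and
$$\rho(x,y)\le K+E(1+K/t).$$
This proves (15).

Now let $x$ be within $D/16$ of a point $x'$ of a pinned cluster $S$. If the route uses no new ball of positive radius, then $\rho(x,y)\le K$. Otherwise it must first leave $B(x',D/2)$. Every large zone of $\mathcal Z$ meeting that ball satisfies
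$$\operatorname{dist}(o(T),S)\le D/2+4R(T)\le P^3R(T).$$
Lemma 4.4(b) gives $K\ge D/8-D/16$. Hence $E\le16K/\ell^6$, which proves the rest of the claim.

Define $u_p$ coordinatewise by
$$u_p^{(j)}(x)=\inf_y\big\{u^{(j)}(y)+(1+1/\ell)\Lambda\,\rho_p(x,y)\big\}.$$
Each coordinate is $(1+1/\ell)\Lambda$-Lipschitz for $\rho_p$, and its supremum norm has not increased. By the claim, $\|u_p-u\|_\infty\le E$, and $u_p=u$ within distance $D/16$ of $\Pi$. Since there are at most $\ell$ rounds, the new Lipschitz constant is at most $4e\delta\le11\delta$.

Changing the new balls by Hausdorff distances $\eta_i$ changes $\rho_p$ by at most $2\sum\eta_i$. Thus $u_p$ depends continuously on $p$ in the supremum norm. The map
$$p\longmapsto\big((\mathrm{id}+u_p)^{-1}y_i\big)_i$$
is therefore continuous. It sends the product of balls into itself because $2E\le t$. Take a fixed point $p$, by Brouwer's theorem, and replace $u$ by $u_p$.

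Properties (I1)–(I3) persist. For (I4), a safe cluster with $R>t/P^3$ stays safe because its large zone belongs to $\mathcal Z$. If $R(T)\le t/P^3$ and the hypothesis of (I4) holds, the large zone of $T$ lies within $D/16$ of $\Pi$, where $u$ is unchanged. The clusters with $t/P<R\le t$ keep margin $9t$.

It remains to check the margin of each $T\in\mathcal B$. Suppose that a bad offset $a$ lies within $w$ of the new value $u(o(T))$. Then $o(T)+a\in H$, so $o(T)+u(o(T))$ is within $2w$ of some $y_i$. Since $y_i=p_i+u(p_i)$, we get $|o(T)-p_i|\le4w$. There are two cases.

- If $\operatorname{dist}(p_i,\Pi)\ge2D$, then the large zone of $T$ lies in the new ball $B(p_i,5w)$. So $T$ is safe.
- Otherwise $o(T)$ is within $3D$ of a pinned cluster $S$. By (3), $3D\le t/(2\ell)\le z(S)$. Also $3D\le P^2R(T)$. So $T$ is safe by (I4).

Thus every $T\in\mathcal B$ has margin $w$.

**Step 4: pinning.** Take a pending cluster $S$ with the largest $R$, where $t/P<R(S)\le t$. Put $\zeta=R(S)$ if $S$ is safe, and $\zeta=z(S)$ otherwise. Then $u$ equals a constant $a$ on $B(o(S),4\zeta)$.

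There is a $\delta$-Lipschitz map $\xi$ on $S$ with $x+\xi(x)\in\mathcal Y$ and $|\xi-a|\le\delta\zeta$. This follows from (Y1) if $S$ is safe, and from the margin of $S$ otherwise.

Let $\mathcal Z$ now consist of the small zones of the other pending clusters $T$, together with their large zones when
$$\operatorname{dist}(o(T),S)\le P^3R(T).\tag{16}$$
Set $\varphi=\xi-a$ on $S$, and $\varphi(y)=0$ when $|y-o(S)|\ge3\zeta$. By Lemma 4.4(b), each coordinate of $\varphi$ is $4\delta$-Lipschitz for $\rho_{\mathcal Z}$. Extend the coordinates by McShane's theorem and clip them to $[-\delta\zeta,\delta\zeta]$. Replace $u$ by $u+\varphi$, and declare $S$ pinned.

Property (I1) persists because $u$ was constant on a neighbourhood of the support of $\varphi$. Property (I2) persists by (3), and (I3) by the choice of $\mathcal Z$.

Now consider a pending cluster $T$. If its large zone misses $B(o(S),3\zeta)$, then $u$ is unchanged on that zone. Moreover $\operatorname{dist}(o(T),S)>z(S)$, so (I4) imposes no new requirement on $T$.

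Otherwise (3) gives $MR(T)\le3\zeta+4R(T)$, so the large zone of $T$ lies in $B(o(S),4\zeta)$. Then $T$ is safe after the update whenever (16) holds. It holds in each of the cases that we need.

- If $R(T)>t/P^2$, then $P^3R(T)>Pt\ge4\zeta$.
- If the hypothesis of (I4) holds for $S$, then (16) is immediate.
- If it holds for an earlier pinned cluster $S'$, then $P^2R(T)\ge\operatorname{dist}(o(T),S')\ge MR(S)-4\zeta\ge4\zeta$.

So (I4) persists, and so do the margins of all clusters with $R>t/P^2$. Once the round is complete, the conditions for starting round $t/P$ hold.

**Step 5: conclusion.** Pinning moves with the same value of $R$ are consecutive and have disjoint supports. Flattening does not increase the supremum norm of any coordinate. Throughout the construction, therefore,
$$\|u\|_\infty\le2\sqrt d\,\delta\max_SR(S)=o(m^{1/d}).$$
In particular, all the offsets used above have norm at most $m^3$. After the last round every cluster is pinned, and (I1) and (I2) give the proposition. ∎
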